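# Succinct Models Cannot Be Learned Efficiently: A Tight Quadratic Bound on Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A logistic model with $n$ nonzero weights among $m$ features fits in roughly $n\log m$ bits. This paper determines how many bits an *efficient learner* needs. Suppose that the weights are bounded by $K$, each input has at most $k$ active features, and an excess log loss of $\varepsilon$ is allowed. Let $k$ be at least a sufficiently large polynomial in $nK/\varepsilon$, and let $m$ be at most quasi-polynomial in $n$. Unless NP has randomized subexponential-time algorithms, the answer is $\Theta(n^2K^2\varepsilon^{-1}\log k)$ bits, whereas $O(n\log k)$ bits suffice with unlimited time. The lower bound covers every model format that can be evaluated efficiently, even when the data follow the sparse model exactly. A pipeline of L1-regularization, quantization, feature hashing, and Elias–Fano coding attains it. We also show that efficiently learning a majority of $n$ Boolean features requires models of $n^{2-o(1)}$ bits.

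## 1 Introduction

A classifier that runs on a small device has to be small. In natural language processing this often looks achievable, because only a few of the millions of candidate features matter. If $n$ out of $m$ features are relevant, their names take about $n\log(m/n)$ bits, and their quantized weights add a comparable amount at most.

Senuma and Aizawa (2016) asked whether a good classifier of about this size can be learned. They combined L1-regularization, feature hashing, Elias–Fano indices, and randomized rounding, and stated a bound of $n\log(m/n)+o(m)$ bits. Their size calculation treats the output of L1-regularization as having $n$ nonzero weights. With correlated features it can have many more, and the known general guarantee after sparsification is of order $n^2$. Since they assume $n=o(\sqrt m)$, a term of order $n^2$ disappears into $o(m)$.

This leaves the central question open. Exhaustive search finds a model of about $n\log m$ bits. Can any efficient method do so? Such a method need not identify the relevant features or return a linear model. It could return a hashed table, a neural network, or an arbitrary program.

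We show that the answer is no under a standard worst-case hypothesis, and we find the best possible size up to a constant factor. Our contributions are these:

1. Efficient learners need $\Omega(n^2K^2\varepsilon^{-1}\log k)$ bits in any model format (Theorem 4.3). This remains true if the learner is given the program that generates the data.
2. The four components used by Senuma and Aizawa, suitably ordered and tuned, attain this bound (Proposition 4.2). In the range of the theorem, no other efficient compression technique improves on them by more than a constant factor in the worst case.
3. The quadratic gap persists for noiseless majorities of Boolean features, so the size of boosted classifiers has the optimal exponent (Theorem 5.1).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the matching bounds, and Section 5 treats Boolean features.

## 2 Related Work

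Feature hashing was proposed for small models by Ganchev and Dredze (2008) and made unbiased by Weinberger et al. (2009). Golovin et al. (2013) analyzed randomized rounding of weights. Ng (2004) showed that L1-regularized logistic regression needs a number of examples logarithmic in $m$. Maurey's sampling argument (Pisier, 1981) replaces a vector of L1-norm $B$ by one with $O(B^2/\varepsilon)$ nonzero entries. Our upper bound is a routine combination of these results. Shalev-Shwartz et al. (2010) showed that Maurey's bound is tight for dense target vectors, but that argument does not apply when an $n$-sparse optimum exists.

Finding sparse solutions is known to be hard (Natarajan, 1995; Arora et al., 1997). Foster et al. (2015) ruled out accurate regression vectors of sparsity $n\cdot2^{\log^{1-\delta}m}$ unless NP has randomized quasi-polynomial algorithms. They obtained a polynomial factor under a variant of the Projection Games Conjecture. Recently, Lin et al. (2026) showed under a small-set expansion hypothesis that sparsity must grow almost linearly with the restricted condition number. Polynomial-factor NP-hardness is now also known for the nearest codeword problem; see Gao (2026) for an account. These results require the output to be a vector, and they do not identify Maurey's bound as the computational threshold.

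Other work concerns the number of examples. Zhang et al. (2014) proved a computational gap for estimators with sparse output. Buhai et al. (2024) gave evidence for an $n$-versus-$n^2$ gap for arbitrary estimators, which by Occam's razor (Blumer et al., 1987) is also evidence for a gap in size. Their result concerns Gaussian least squares and rests on an average-case conjecture about sparse PCA. Ours uses a worst-case hypothesis and is tight up to a constant factor.

The closest result for arbitrary model formats is Hirahara's (2022) NP-hardness of learning short programs, which has parity targets and a subpolynomial gap. From it we take the idea of attaching independent random information to each variable, so that description length counts variables. We implement this idea with the blockwise-density argument of Göös et al. (2016).

Our main algebraic tool is the expansion of multiplicity codes, due to Kalev and Ta-Shma (2022), who built on Guruswami et al. (2009). Lemma 4.4 is a version of their theorem, proved by their method. We use it to obtain a form of Khot's (2002) smoothness property for lists much larger than the number of constraints. The reduction also uses the subcube pattern of Chor et al. (1998) and the expander replacement of Papadimitriou and Yannakakis (1991).

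## 3 Notation

We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $[b]=\{1,\dots,b\}$. The restriction of a vector $z$ to the coordinates in $I$ is $z_I$. A row of a matrix *meets* a column if their common entry is nonzero. Constants in $O_h(\cdot)$ may depend on $h$.

An *expander* is a loopless multigraph of degree at most an absolute constant $\Delta_0$ in which every set $U$ of at most half the vertices has at least $|U|$ outgoing edges. Expanders on any number of vertices can be built in polynomial time (see Dinur, 2007; duplicate edges if necessary). Let $a$ be a real function on the vertices, with median $\mu$. Applying expansion to the level sets of $a$ gives
$$\sum_v|a_v-\mu|\le\sum_{\text{edges }uv}|a_u-a_v|.\tag{1}$$

We use the PCP theorem in the following form (Feige, 1998). Consider 3CNF formulas with $N$ clauses, three distinct variables per clause, and five occurrences per variable. For an absolute constant $\eta>0$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least $\eta N$ clauses. We take $1/\eta$ to be an integer and put
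$$\Delta=2\Delta_0+12,\qquad \Gamma=10\Delta/\eta .$$

## 4 The Size of Efficiently Learned Models

Let $K\ge1$, $2\le k\le m$, and $0<\varepsilon\le1/100$. A distribution of $(x,y)\in[-1,1]^m\times\{0,1\}$ is *admissible* if $\|x\|_0\le k$ always holds and
$$\Pr[y=1\mid x]=\frac1{1+e^{-\theta^*\cdot x}}\quad\text{for some }\theta^*\text{ with }\|\theta^*\|_0\le n,\ \|\theta^*\|_\infty\le K.$$
A predictor $\hat y:[-1,1]^m\to[0,1]$ is *$\varepsilon$-accurate* if its expected log loss, in nats, exceeds that of $\theta^*$ by at most $\varepsilon$.

A *scheme* consists of two algorithms, both of which know $m,k,n,K,\varepsilon$. The randomized *learner* draws examples and outputs a bit string $\omega$, the model. The *evaluator* maps $\omega$ and $x$ to a prediction $\hat y_\omega(x)$. The two may share a random string free of charge, and time bounds apply to both.

The scheme has *size $\ell$* if, for every admissible distribution, with probability at least $2/3$ the model has at most $\ell$ bits and is $\varepsilon$-accurate. The governing quantity will be
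$$M=n^2K^2/\varepsilon .$$

### 4.1 Pipelined method

**Definition 4.1.** Let $B=nK$ and $\psi=\varepsilon/(10B)$.

1. Draw $T=O(B^2\varepsilon^{-2}\log m)$ examples. Minimize the empirical loss over $\|\theta\|_1\le B$ to within $\varepsilon/100$.
2. Round each weight independently and without bias to an adjacent multiple of $\psi$. Call the result $\tilde\theta$.
3. Apply signed feature hashing to $\tilde\theta$ and to all future inputs. Use a pairwise independent bucket map, independently chosen 4-wise independent signs, and $m'$ buckets, where $m'\in[40kM,80kM)$ is a power of two.
4. Write the hashed weights as $\psi$ times a sum of at most $\|\tilde\theta\|_1/\psi$ signed unit vectors. Store their sorted list with the Elias–Fano code (Fano, 1971; Elias, 1974), together with the hash seeds.

**Proposition 4.2.** *This scheme runs in time polynomial in $m$ and $M$ and has size $O(M\log k+\log m)$. Without a time limit, size $O(n\log(kM)+\log m)$ is attainable.*

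*Proof.* The L1-ball has Rademacher complexity at most $B\sqrt{2\ln(2m)/T}$ (Kakade et al., 2008), and the loss is 1-Lipschitz in the score. With a suitable constant in $T$, the expected excess loss after step 1 is therefore at most $\varepsilon/50$.

The loss has second derivative at most $1/4$ in the score. Hence an unbiased perturbation of variance $V$ adds at most $V/8$ to its expectation. Step 2 has $V\le\psi B=\varepsilon/10$. Step 3 has $V\le2\|\tilde\theta\|_2^2\|x\|_2^2/m'$ (Weinberger et al., 2009). This is at most $\varepsilon/10$ on average, because $\mathbb E\|\tilde\theta\|_2^2\le B^2+\psi B\le2B^2$.

The total expected excess is thus below $\varepsilon/20$. Since $\theta^*$ gives the true conditional probabilities, the excess is nonnegative. By Markov's inequality it is at most $\varepsilon/2$ with probability at least $0.9$, which leaves room for finite-precision arithmetic.

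The list has expected length at most $B/\psi=10M$, so its length is at most $100M$ with probability at least $0.9$. Pad it to length $U=\lceil100M\rceil$. The Elias–Fano code takes $U\log(2m'/U)+O(U)=O(M\log k)$ bits, and the seeds take $O(\log(mM))$ bits.

For the second claim, restrict step 1 to $n$-sparse vectors by trying all supports. The error analysis is unchanged. At most $n$ buckets are then nonzero, and each takes $O(\log(kM))$ bits. □

### 4.2 Lower bound

If P = NP, the search over supports can be done quickly, so some hypothesis is necessary. We use the one adopted by Khot (2006), which follows from the randomized Exponential Time Hypothesis.

**Hypothesis H.** $\mathrm{NP}\not\subseteq\bigcap_{\gamma>0}\mathrm{BPTIME}(2^{N^\gamma})$.

Under H we may fix $\gamma>0$ such that no randomized algorithm distinguishes satisfiable from far formulas in time $2^{O(N^\gamma)}$.

**Theorem 4.3.** *Assume H. There is an absolute constant $c>0$, and for every integer $\tau\ge2$ there is a constant $C$, with the following property. Let $m,k,K,\varepsilon$ be rational-valued functions of $n$, computable in time $n^{O(1)}$, such that for all large $n$*
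$$M^C\le k\le m\le2^{(\log n)^\tau}.\tag{2}$$
*Then no scheme running in time $2^{O((\log n)^\tau)}$ has size*
$$c\,\frac{n^2K^2}{\varepsilon}\log k$$
*for all large $n$. In particular, no polynomial-time scheme does.*

We first describe what this means. Under (2), the two bounds of Proposition 4.2 become $O(M\log k)$ and $O(n\log k)$. The pipeline is therefore optimal among efficient schemes, and efficiency costs a factor of $\Omega(nK^2/\varepsilon)$ in size.

For constant $K$ and $\varepsilon$ and polynomial $m$, the gap is between $O(n\log n)$ and $\Theta(n^2\log n)$ bits. At the other end of the range, take $k=m\approx2^{(\log n)^\tau}$ and $M\approx m^{1/C}$. Then models of $m^{o(1)}$ bits exist, but efficient learners need $m^{\Omega(1)}$ bits.

Taking $m=k^3$ satisfies the conditions $n,k=o(\sqrt m)$ and $K=o(m)$ of Senuma and Aizawa. The theorem is consistent with a bound of the form $n\log(m/n)+o(m)$. It shows that for an efficient learner the $o(m)$ term must be the dominant one.

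The proof has three stages. We turn a formula into a matrix with a bounded number of nonzero entries per column. A few columns sum to zero if the formula is satisfiable, and even much larger sets of columns cannot nearly cancel if it is far. Next, we let the columns describe the noise in a collection of features that all carry the same weak signal. Finally, we hide each feature among decoys, so that a model in any format pays $\Omega(\log k)$ bits for each feature it uses.

### 4.3 Fingerprints that separate large sets

We need a family of fingerprints that separates far more objects than there are fingerprints in the family.

**Lemma 4.4** (after Kalev and Ta-Shma). *Let $q$ be prime, $2\le w\le d<q$, and $w^w>s(w^2d+1)$. Let $P\subseteq\mathbb F_q[X]$ consist of at most $s$ polynomials of degree at most $d$. There are subsets $P_t\subseteq P$, for $t\in\mathbb F_q$, such that the members of $P_t$ are distinct modulo $(X-t)^w$, and each $f\in P$ lies in $P_t$ for all but at most $w^2d$ values of $t$.*

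*Proof.* Assume $P\ne\emptyset$. For $Q\in\mathbb F_q[Y_0,\dots,Y_{w-1}]$ of degree less than $w$ in each variable, put $Q[f]=Q(f,f',\dots,f^{(w-1)})$. This polynomial has degree at most $w^2d$. Requiring $Q[f]=0$ for all $f\in P$ imposes at most $s(w^2d+1)$ homogeneous linear conditions on $w^w$ coefficients. So there is a nonzero solution $Q_0$.

While $Q_j$ is nonconstant, let $Y_{r_j}$ be its variable of highest index and put $Q_{j+1}=\partial Q_j/\partial Y_{r_j}$. All exponents are below $q$, so this sequence ends in a nonzero constant. Let $j(f)$ be the least $j$ with $Q_{j+1}[f]\ne0$, and define
$$P_t=\{f\in P:\ Q_{j(f)+1}[f](t)\ne0\}.$$
Each $f$ is excluded for at most $w^2d$ values of $t$.

Suppose that distinct $f,g\in P_t$ agree modulo $(X-t)^w$. Then $Q_i[f](t)=Q_i[g](t)$ for all $i$, so $j(f)=j(g)$. Call this index $j$ and put $r=r_j$. Let $l$ be the order of vanishing of $g-f$ at $t$. Since $r<w\le l<q$, the derivative $(g-f)^{(i)}$ vanishes to order exactly $l-i\ge1$ for every $i\le r$. Taylor expansion gives
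$$0=Q_j[g]-Q_j[f]\equiv Q_{j+1}[f]\cdot(g-f)^{(r)}\pmod{(X-t)^{l-r+1}} .$$
The product on the right vanishes to order exactly $l-r$, a contradiction. □

Fix an integer $h\ge1$, and let $s$ be sufficiently large in terms of $h$. Let $w$ be the least integer with $w^w\ge s^2$, and let $q$ be a prime in $[w^4,2w^4]$. Then $w=O(\log s)$ and $q^w=s^{O(1)}$.

A *label* is a family $\lambda=(\lambda_J)_{J\subseteq[h]}$ of polynomials over $\mathbb F_q$ of degree at most $hw$, in which $\lambda_{[h]}$ is a constant from $\{1,\dots,7\}$. The set $\Lambda$ of labels has size $s^{O_h(1)}$. The *fingerprint* of $\lambda$ at $t\in\mathbb F_q^h$ is the polynomial
$$\phi_t(\lambda)=\sum_{J\subseteq[h]}\lambda_J\prod_{j\in J}(X-t_j)^w .$$

**Lemma 4.5.** *Let $\delta=\eta/(16\Delta)$. For every $P\subseteq\Lambda$ with $|P|\le s$, there are subsets $P_t\subseteq P$, for $t\in\mathbb F_q^h$, such that $\phi_t$ is injective on $P_t$, and each $\lambda\in P$ lies in $P_t$ for all but at most a $\delta$ fraction of the points $t$.*

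*Proof.* Compute $\phi_t$ in steps $j=h,h-1,\dots,1$, where step $j$ is
$$(f_J)_{J\subseteq[j]}\longmapsto\big(f_J+(X-t_j)^wf_{J\cup\{j\}}\big)_{J\subseteq[j-1]} .$$
All degrees remain at most $d=2hw$. For large $s$, the conditions of Lemma 4.4 hold.

Given $t_h,\dots,t_{j+1}$, the labels in $P$ produce at most $s$ inputs to step $j$. For each $J\subseteq[j-1]$, apply Lemma 4.4 to the set of their $J$-components. Say that a label *passes* step $j$ if each of these $2^{j-1}$ components lies in the corresponding subset for $t_j$.

Suppose that two passing labels have the same output at this step. Reducing modulo $(X-t_j)^w$ shows that their components $f_J$ agree for $J\subseteq[j-1]$. Their components $f_{J\cup\{j\}}$ then agree as well, so their inputs were equal.

Hence $\phi_t$ is injective on the set $P_t$ of labels that pass every step. For uniform $t$, a given label fails with probability at most $2^hw^2d/q\le2^{h+1}h/w\le\delta$. □

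### 4.4 From formulas to matrices

Let $a\ge0$ be a vector indexed by the columns of a matrix $A$ with entries in $\{0,\pm1\}$. The *surplus* of a row is
$$\max\Big(0,\ 2\max_i a_i-\sum_i a_i\Big),$$
where $i$ ranges over the columns that the row meets. It is the amount by which the largest term exceeds all the others together. Let $E(a)$ be the total surplus of all nonzero rows. Three properties are immediate:

- $\|A\theta\|_1\ge E(|\theta|)$ for every real vector $\theta$.
- $E(\mathbf 1_U)$ is the number of rows that meet exactly one column of $U$.
- The surplus of each row is 1-Lipschitz in the L1-norm of $a$.

**Lemma 4.6.** *Given a formula with $N$ clauses, put $b=\lceil N^{1/h}\rceil$ and $n_0=Nq^{hb}$. In time polynomial in $n_0|\Lambda|$, one can construct a $\{0,\pm1\}$-matrix $A$ with $n_0|\Lambda|$ columns and at most $\Delta$ nonzero entries per column, such that:*

1. *if the formula is satisfiable, some set $S$ of $n_0$ columns sums to zero;*
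2. *if the formula is far, $\|a\|_1\le\Gamma E(a)$ for every $a\ge0$ with $\|a\|_0\le s$.*

Two points will matter later. The constant $\Gamma$ does not depend on $h$. Also, $s$ can be much larger than $n_0$, because $q$ is polylogarithmic in $s$.

*Proof.* **Construction.** Name the clauses by distinct points $v\in[b]^h$, and number the satisfying assignments of each clause $1,\dots,7$. Form a graph on the clauses by taking an expander and adding an edge between any two clauses that share a variable. Its degree is at most $\Delta_0+12$. For an edge $e$ with endpoint $v$, let $\pi_{e,v}(\alpha)$ be the restriction of assignment number $\alpha$ of $v$ to the variables common to both endpoints. This restriction may be empty.

A *key* is an array $\rho\in\mathbb F_q^{h\times b}$. Write $\rho[v]=(\rho_{1,v_1},\dots,\rho_{h,v_h})$. The columns of $A$ are the triples $(\rho,v,\lambda)$ of a key, a clause, and a label. The fingerprint of such a column is $\phi_{\rho[v]}(\lambda)$. Its *cell* consists of the $q^h$ columns obtained by varying the entries $\rho[v]$ while fixing $v$, $\lambda$, and the rest of $\rho$. There are two kinds of rows.

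- *Cell rows.* Put an expander on each cell. Each of its edges gives a row with $+1$ at one endpoint and $-1$ at the other.
- *Edge rows.* Orient each edge $e=(u,v)$ of the clause graph. For a key $\rho$, a polynomial $\Phi$, and a restriction $\pi$, the row $(\rho,e,\Phi,\pi)$ has $+1$ at each column $(\rho,u,\lambda)$ with fingerprint $\Phi$ and $\pi_{e,u}(\lambda_{[h]})=\pi$. It has $-1$ at the columns defined in the same way for $v$.

We keep only nonzero rows. Each column meets at most $\Delta$ rows.

**Satisfiable formulas.** Let $\alpha_v\in[7]$ be the numbers induced by a satisfying assignment. Hash the whole assignment to
$$\Phi_\rho=\sum_u\alpha_u\prod_{j=1}^h(X-\rho_{j,u_j})^w .$$
Define the label $\lambda(\rho,v)$ by
$$\lambda_J(\rho,v)=\sum_{u:\ \{j\,:\,u_j=v_j\}=J}\alpha_u\prod_{j\notin J}(X-\rho_{j,u_j})^w ,$$
and let $S$ consist of the $n_0$ columns $(\rho,v,\lambda(\rho,v))$. The label does not depend on the entries $\rho[v]$. So $S$ is a union of cells, and every cell row sums to zero on $S$. Moreover, $\lambda_{[h]}(\rho,v)=\alpha_v$ and $\phi_{\rho[v]}(\lambda(\rho,v))=\Phi_\rho$ for every $v$. So every edge row also sums to zero on $S$.

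**Far formulas.** Let $P$ be the set of labels that occur in the support of $a$, and apply Lemma 4.5. Call a column $(\rho,v,\lambda)$ *bad* if $\lambda\in P\setminus P_{\rho[v]}$. Let $a'$ be $a$ with the bad entries set to zero.

At most a $\delta$ fraction of each cell is bad. If $\mu$ is a median of $a$ on the cell, then $q^h\mu$ is at most twice the mass of the cell. The mass on its bad columns is at most $\delta q^h\mu+\sum_i|a_i-\mu|$, with the sum over the cell. By (1), this last sum is at most the total surplus of the cell's rows. Summing over cells gives
$$\|a-a'\|_1\le2\delta\|a\|_1+E(a).\tag{3}$$

Now fix $\rho$ and $\Phi$. For each clause $v$, at most one column $(\rho,v,\lambda)$ in the support of $a'$ has fingerprint $\Phi$. Let $a'_v$ be its value and put $\alpha_v=\lambda_{[h]}$. If there is no such column, put $a'_v=0$ and choose $\alpha_v$ arbitrarily.

Call an edge $e=(u,v)$ *violated* if $\pi_{e,u}(\alpha_u)\ne\pi_{e,v}(\alpha_v)$. Under $a'$, the rows $(\rho,e,\Phi,\cdot)$ have total surplus $a'_u+a'_v$ if $e$ is violated, and $|a'_u-a'_v|$ otherwise. Let $F$ be the sum of these quantities over all edges.

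The clauses that touch no violated edge have pairwise consistent assignments, so they can be satisfied together. Hence the set $V_0$ of clauses that touch a violated edge has size at least $\eta N$. Clearly $\sum_{v\in V_0}a'_v\le F$. If $\mu$ is a median of $(a'_v)_v$, then (1) gives $\sum_v|a'_v-\mu|\le F$. It follows that $\eta N\mu\le2F$, and therefore
$$\sum_va'_v\le N\mu+F\le3F/\eta.$$
Summing over $\rho$ and $\Phi$ and using the Lipschitz property, we get
$$\|a'\|_1\le\frac3\eta E(a')\le\frac3\eta\big(E(a)+\Delta\|a-a'\|_1\big).$$
Together with (3), this yields
$$\|a\|_1\le\frac3\eta E(a)+\frac{4\Delta}\eta\|a-a'\|_1\le\frac{5\Delta}\eta E(a)+\frac12\|a\|_1 .$$
Rearranging proves the claim. □

### 4.5 From matrices to features

We will use each row of $A$ as an independent source of noise. For a far formula, a common shift of any $s$ features can be imitated by a comparable shift of the noise. The noise is discrete, so that shift must be integral.

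**Lemma 4.7.** *There is an absolute integer $C_1$ such that the following holds with $L=s^{C_1}$. If the formula is far and $I$ is a set of at most $s$ columns, there is an integer vector $\zeta$ with*
$$(A^{\top}\zeta)_I=L\mathbf 1,\qquad\|\zeta\|_0\le\Delta s,\qquad\|\zeta\|_\infty\le2\Gamma L .$$

*Proof.* We use only the at most $\Delta s$ rows that meet $I$. For $\theta$ supported on $I$, Lemma 4.6 gives $\|\theta\|_1\le\Gamma\|A\theta\|_1$. So the functional $A\theta\mapsto L\sum_i\theta_i$ is well defined and has norm at most $\Gamma L$ with respect to the L1-norm. By the Hahn–Banach theorem, our equations have a real solution with entries at most $\Gamma L$ in absolute value. Round it toward zero. Each equation is left with an integer error of magnitude at most $\Delta$, which we now correct.

For $U\subseteq I$, at least $|U|/\Gamma$ rows meet exactly one column of $U$. So at least $|U|/(\Gamma\Delta)$ columns of $U$ have such a private row. Starting from $I$, remove in each round all columns that currently have a private row, and record one such row for each. After at most $\Gamma\Delta\ln s+1$ rounds, no column remains.

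Process the rounds in reverse order. For each column, choose the integer correction on its recorded row so that its equation holds. That row meets no other column removed in the same round or a later one, so equations already corrected stay correct. If all previous corrections have magnitude at most $\beta\ge1$, the new ones have magnitude at most $\Delta+\Delta\beta\le2\Delta\beta$. All corrections are therefore bounded by $(2\Delta)^{\Gamma\Delta\ln s+1}$, which is at most $L$ for a suitable $C_1$. □

Let $\sigma$ be a uniform random sign. Call a random vector $z$ *$s$-blind* if, for every set $I$ of at most $s$ coordinates, the laws of $z_I$ given $\sigma=1$ and given $\sigma=-1$ are within total variation distance $1/10$. Replacing each coordinate by several functions of that coordinate preserves this property.

Put $D=100\Gamma\lceil\sqrt{\Delta s}\rceil$ and $W=DL$. Independently of $\sigma$, draw independent integers $g_r$, one for each row, with $\Pr[g_r=j]$ proportional to $\max(0,W-|j|)^2$. Define
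$$z=\frac{A^{\top}g+\sigma L\mathbf 1}{2\Delta W}.\tag{4}$$
The coordinates of $z$ lie in a grid $Z\subset[-1,1]$ of $4\Delta W+1=s^{O(1)}$ points.

**Lemma 4.8.** *If the formula is satisfiable, then always $\sum_{i\in S}z_i=\sigma n_0/(2\Delta D)$. If it is far, then $z$ is $s$-blind.*

*Proof.* The first claim follows from $A\mathbf 1_S=0$. For the second, take $\zeta$ from Lemma 4.7. Since
$$(A^{\top}g+L\mathbf 1)_I=(A^{\top}(g+2\zeta)-L\mathbf 1)_I,$$
it suffices to bound the distance between the laws of $g$ and $g+2\zeta$.

We use the Hellinger distance $\|\sqrt p-\sqrt{p'}\|_2$. It bounds total variation from above, and its square is subadditive over independent coordinates. The normalizing constant of $g_r$ is $(2W^3+W)/3$. A shift by one therefore has squared Hellinger distance $6W/(2W^3+W)\le3/W^2$. By the triangle inequality, a shift by $j$ has squared distance at most $3j^2/W^2$. The total variation distance is thus at most
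$$\sqrt{3\Delta s}\cdot\frac{4\Gamma L}{W}\le\frac{4\sqrt3}{100}<\frac1{10}.\qquad\square$$

### 4.6 From features to bits

A short program can depend on all of its inputs, so blindness alone does not bound model size. The next lemma closes this gap.

Let $z$ take values in $Z^{m_1}$, for a finite set $Z$. For a *placement* $p\in[R]^{m_1}$, define $x\in Z^{m_1\times R}$ by setting $x_{i,p_i}=z_i$ and filling all other entries independently and uniformly from $Z$. Let $\mathcal D_p$ be the law of $(x,\sigma)$. We call $(x_{i,1},\dots,x_{i,R})$ the $i$-th block.

**Lemma 4.9.** *Suppose that $z$ is $s$-blind and $R\ge(200m_1|Z|)^2$. Then any fixed classifier $\hat\sigma$ has $\Pr_{\mathcal D_p}[\hat\sigma(x)\ne\sigma]\le1/3$ for less than an $R^{-s/2}$ fraction of the placements $p$.*

*Proof.* Suppose otherwise. Draw $p$ uniformly from the placements with error at most $1/3$, independently of $(\sigma,z)$. Choose a maximal set $I$ for which some value $p^\circ$ satisfies $\Pr[p_I=p^\circ]\ge R^{-|I|/2}$. Such a set exists because the empty set qualifies. The same probability is at most $R^{s/2-|I|}$, so $|I|\le s$.

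Condition on $p_I=p^\circ$. By maximality, for each set $J$ disjoint from $I$, every value of $p_J$ now has probability at most $R^{-|J|/2}$.

Fix $(\sigma,z)$ and average over $p$. The blocks outside $I$ are independent of those in $I$. Their density with respect to the uniform distribution is
$$\mathbb E_p\prod_{i\notin I}\big(|Z|\cdot\mathbf 1[x_{i,p_i}=z_i]\big).$$
If $p'$ is an independent copy of $p$, the second moment of this density is
$$\mathbb E\,|Z|^{\#\{i\notin I:\ p_i=p'_i\}}=\sum_{J\cap I=\emptyset}(|Z|-1)^{|J|}\Pr[p_J=p'_J]\le\Big(1+\frac{|Z|}{\sqrt R}\Big)^{m_1}\le e^{1/200}.$$
By Cauchy–Schwarz, these blocks are within total variation distance $\frac12\sqrt{e^{1/200}-1}<1/20$ of uniform.

If they were exactly uniform, $x$ would be a randomized function of $z_I$, and blindness would force an error of at least $9/20$. The error averaged over $p$ is therefore at least $9/20-1/20>1/3$. This contradicts the choice of the placements. □

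### 4.7 Proof of Theorem 4.3

Fix an integer $h>2\tau/\gamma$. We use a scheme of size $cM\log k$ to distinguish satisfiable from far formulas with a large number $N$ of clauses.

**Parameters.** Put $b=\lceil N^{1/h}\rceil$ and $n=2^{b^2}$. This determines $m,k,K,\varepsilon$, and $M\ge n^2$. Since $D=O(\sqrt s)$, there is an absolute rational constant $c_1\in(0,1)$ such that $s=\lfloor c_1M\rfloor$ gives
$$52\Delta D\le\sqrt M.\tag{5}$$
Put $c=c_1/20$. By (2), $\log s\le b^{2\tau}$, so $q=b^{O(\tau)}$. As $h$ and $\tau$ are fixed, $n_0=Nq^{hb}=2^{O(b\log b)}\le n$ for large $N$.

**The distribution.** Construct $A$ by Lemma 4.6 and $z$ by (4). Repeat every coordinate of $z$ exactly $\nu=\lfloor n/n_0\rfloor$ times. This gives $m_1\le n|\Lambda|=M^{O_h(1)}$ coordinates. Put $R=\lfloor k/m_1\rfloor$, and choose $C$ so large that $k\ge M^C$ implies
$$R\ge\max\{(200m_1|Z|)^2,\ \sqrt k\}.$$

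Draw a uniform placement $p$ once. Choose a rational $\kappa\in[2\sqrt\varepsilon,2.5\sqrt\varepsilon]$, so that $\kappa\le1/4$. To generate an example, draw $(x,\sigma)$ from $\mathcal D_p$, pad $x$ with zeros to length $m$, and let $y=1$ with probability $\frac12+\kappa\sigma$. This takes expected time polynomial in $m$ and needs no satisfying assignment. We always have $x\in[-1,1]^m$ and $\|x\|_0\le k$.

**The test.** Run the learner on these examples to get $\omega$. Define $\hat\sigma_\omega(x)=1$ if $\hat y_\omega(x)>1/2$, and $\hat\sigma_\omega(x)=-1$ otherwise. Both algorithms are stopped at their time limit, with a default output if necessary. Accept if $|\omega|\le cM\log k$ and $\hat\sigma_\omega$ errs on at most a quarter of $10^4$ fresh pairs $(x,\sigma)$.

**Satisfiable formulas.** Let
$$\beta=\ln\frac{1+2\kappa}{1-2\kappa}\le5\kappa\le13\sqrt\varepsilon.$$
The copies of the coordinates in $S$ occupy $\nu n_0\in[n/2,n]$ positions of $x$. Let $\theta^*$ be zero elsewhere, and give each of these positions the weight
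$$\frac{2\Delta D\beta}{\nu n_0}\le\frac{52\Delta D\sqrt\varepsilon}{n}\le K,$$
where the last step uses (5). By Lemma 4.8, $\theta^*\cdot x=\sigma\beta$ always. Thus $x$ determines $\sigma$, and $\Pr[y=1\mid x]=1/(1+e^{-\theta^*\cdot x})$. The distribution is admissible.

With probability at least $2/3$, the model is then short and $\varepsilon$-accurate. Its excess loss is an expected Kullback–Leibler divergence, so Pinsker's inequality gives
$$\varepsilon\ge2\,\mathbb E\big(\hat y_\omega(x)-\tfrac12-\kappa\sigma\big)^2\ge2\kappa^2\Pr[\hat\sigma_\omega(x)\ne\sigma].$$
Its error is therefore at most $1/8$. By Hoeffding's inequality, the test accepts with probability at least $0.66$.

**Far formulas.** Fix the shared random string, which is independent of $p$. The strings of length at most $cM\log k$ then define a fixed family of at most
$$2k^{cM}\le k^{s/8}\le R^{s/4}$$
classifiers. By Lemmas 4.8 and 4.9 and a union bound, all of them have error above $1/3$, except with probability $R^{-s/4}$ over $p$. Whichever string the learner chooses, the test accepts with probability below $0.01$.

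A constant number of repetitions now distinguishes the two cases in time $2^{O(b^{2\tau})}\le2^{O(N^\gamma)}$. This contradicts H. □

The proof yields two further facts. First, the learner may be given the entire sampling program, including $p$, because the analysis of far formulas covers all short strings. The difficulty is thus not a shortage of data.

Second, the same test rules out efficient learners that return accurate linear models with at most $c_1M$ nonzero weights, however large those weights are. One counts nonzero weights instead of bits, and blindness shows that any such model has error at least $9/20$ when the formula is far. Maurey's sparsity bound is therefore optimal for efficient algorithms, even when an exact $n$-sparse model exists.

## 5 Boolean Features

Features in language processing are usually indicators. The exponent two survives in this setting, even with equal weights and no label noise.

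Consider distributions on $\{\pm1\}^m$ for which the sum of some $n$ unknown coordinates is never zero, and let the label be the sign of that sum. The target can be written in $O(n\log m)$ bits. Under every reweighting of the examples, some coordinate has correlation at least $1/n$ with the label. Boosting therefore reaches any constant error in polynomial time with a vote of $O(n^2)$ coordinates, that is, with $O(n^2\log m)$ bits (Freund, 1995).

**Theorem 5.1.** *Assume H. There is a constant $C$ such that, for every $\delta>0$, no polynomial-time scheme does the following for all large $n$ and all $m\le n^C$: on every distribution as above, output with probability at least $2/3$ a model of at most $n^{2-\delta}$ bits whose error is at most $1/8$.*

*Proof.* Fix $h>2/\gamma$, and put $b=\lceil N^{1/h}\rceil$ and $s=2^{b^2}$. Then $n_0=2^{O(b\log b)}=s^{o(1)}$. Take $z$ from (4). By a fixed rule, replace each $z_i$ with $4\Delta D$ signs whose sum is within $1$ of $4\Delta Dz_i$. This gives $m_1=s^{O_h(1)}$ Boolean coordinates. Hide them as in Section 4.6, with $Z=\{\pm1\}$, $R=(400m_1)^2$, and a uniform placement. Use $\sigma$ as the label.

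Put $n=4\Delta Dn_0=s^{1/2+o(1)}$. The total number of features is $m=m_1R\le n^C$, for a constant $C$ that depends only on $h$.

If the formula is satisfiable, Lemma 4.8 shows that the $n$ signs arising from $S$ have a sum within $n_0$ of $2\sigma n_0$. Their strict majority is therefore $\sigma$.

If the formula is far, the vector of signs is $s$-blind. For large $N$ we have $n^{2-\delta}\le s$, so there are at most $2^{s+1}\le R^{s/4}$ short models. By Lemma 4.9, with high probability over the placement, all of them have error above $1/3$.

The test of Section 4.7, with length threshold $n^{2-\delta}$, distinguishes the two cases in time $2^{O(b^2)}$. This contradicts H. □

## 6 Conclusions

Under Hypothesis H and in the range (2), the smallest size that an efficient learner can guarantee for sparse logistic models is $\Theta(n^2K^2\varepsilon^{-1}\log k)$ bits, although models of $O(n\log k)$ bits exist. A pipeline of classical techniques reaches this limit, and changing the model format does not help. A better guarantee must use properties of the data beyond sparsity and bounded weights.

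Three questions remain open. We do not know whether H can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Our lower bound does not cover inputs with very few active features, or feature spaces that are more than quasi-polynomial in $n$. Finally, we have not determined the leading constant.
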